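# LOWER BOUNDS FOR INTEGER PROGRAMMING WITH RESCALED EQUATIONS AND 1-VARIABLE INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $d(A)$ be the largest dimension of a connected component of the kernel of a rational matrix $A$. Systems of 2-variable equations have $d(A)\le 1$. We show that for *every* $A$, every system of equations in at most $d(A)$ bounded integer variables can be encoded in polynomial time by rescaling the columns of $A$ and choosing 1-variable inequalities. Under a non-uniform, almost-everywhere form of the Exponential Time Hypothesis, it follows that a class of matrices closed under rescaling is tractable only if $d(A)$ is at most logarithmic in the size of $A$. A recent algorithm gives the converse. For every fixed $A$ we also determine, unconditionally and up to a constant factor, how many vertices the integer hull can have after rescaling.

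## 1. Introduction

We prove lower bounds that show how far the tractability result of Bodirsky, Nordh, and von Oertzen [3] for 2-variable equations and 1-variable inequalities extends to other systems of equations. Throughout, an *integer program* is given by

- a system $Ax=b$ of rational equations in variables $x_1,\dots,x_n$,
- inequalities $x_j\ge l_j$ and $x_j\le u_j$ with rational bounds, and
- a linear objective function, to be maximized over the integer solutions.

All numbers are written in binary, and $N$ is the size of the program.

It is shown in [3] that time $O(N^2)$ suffices if every equation has two variables, and that 3-variable equations make the problem NP-hard. The hardness proof is free to place the 3-variable equations anywhere. It leaves open whether longer equations are tractable when they are suitably arranged, say with a prescribed zero pattern, sign pattern, or column matroid.

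Every class defined by such a restriction is closed under *rescaling*, which replaces $A$ by $AD$ for a diagonal matrix $D$ with positive integer diagonal entries. Rescaling amounts to attaching the 2-variable equations $x_j=D_{jj}x_j'$. So it is also available whenever the constraints of [3] may be added to a system.

The algorithm of [3] splits the solution space into independent parts of dimension at most one. The kernel of any matrix $A$ has a unique finest decomposition into parts on disjoint sets of variables, which we call its *components*. Let $d(A)$ be the largest dimension of a component. Then $d(A)\le1$ holds exactly when $Ax=0$ is equivalent to a system with at most two variables per equation. We prove three results about this parameter.

- **Universality (Theorem 6).** Let $A$ be any rational matrix. Every system of equations in at most $d(A)$ bounded integer variables has the same set of solutions, up to an injective affine map, as some system $ADx=0$, $l\le x\le u$. The translation takes polynomial time.
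- **Classification (Theorem 7).** Assume the Exponential Time Hypothesis in its non-uniform, almost-everywhere form. Then a class of matrices closed under rescaling is tractable if and only if $d(A)=O(\log\langle A\rangle)$ on the class, where $\langle A\rangle$ is the size of $A$. The algorithmic direction applies the singly exponential successor [11] of Lenstra's algorithm [10] to each component.
- **Integer hulls (Theorem 8).** Fix a matrix whose kernel has dimension $r$ and $c$ components. Among bounded programs of size at most $N$ over its rescalings, the largest number of vertices of the integer hull is $\Theta(N^{r-c})$. This is bounded exactly when $d(A)\le1$.

All three rest on a statement about lattices (Theorem 5). If a rational subspace $W$ has a single component, then every lattice in $W$ is arbitrarily close to the intersection of $W$ with an axis-parallel grid. Such a grid can be found in polynomial time.

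The closest earlier work concerns a *single equation*. Bounded integer programs can be aggregated into one equation [4]. Approximations of arbitrary lattices by the solution lattices of one congruence or one equation are due to Paz and Schnorr [14], Schinzel [15], Aliev and Gruber [1], and Sloane, Vaishampayan, and Costa [16]. Our Lemma 4 is the triangular construction of [14, 16]. Hardness is also known for other particular shapes, such as the stars that arise in simultaneous Diophantine approximation [9]. Our contribution is that the matrix can be prescribed arbitrarily, and that no dimension is lost. In particular, algorithms that depend on both the column matroid and the size of the entries, such as [5], need the second parameter on every class of matroids outside the logarithmic range, under the hypothesis above.

For integer hulls in fixed dimension $d$, with a fixed number of inequalities, the upper bound $O(N^{d-1})$ is due to Cook, Hartmann, Kannan, and McDiarmid [6]. Bárány, Howe, and Lovász [2] attained it with specially constructed polytopes. See [17] for related bounds, including those for knapsack polytopes. We transfer the construction of [2] to every matrix.

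The scaling factors that we construct have polynomially many bits, so our results say nothing about classes with small coefficients. We also do not address the question from [3] whether the case $d(A)\le 1$ can be solved as fast as a gcd computation.

## 2. Preliminaries

We write $\langle A\rangle$ for the number of bits in a matrix $A$ with $n$ columns, and assume $\langle A\rangle\ge\max(n,2)$. The maximum norm and its operator norms are denoted by $\|\cdot\|$. A *lattice in* a subspace $W\subseteq\mathbb Q^n$ is the integer span of a basis of $W$.

Using Hermite normal forms [8], one can in polynomial time solve linear equations over $\mathbb Z$, find a basis for the intersection of a lattice with a subspace, and extend it to a basis of the lattice. In fixed dimension the outputs have size linear in the size of the inputs.

The *support* $\operatorname{supp}x$ of a vector is its set of nonzero coordinates, and $\operatorname{supp}W$ is the union of the supports of the vectors in $W$. Let $x|_S$ be obtained from $x$ by setting the coordinates outside $S$ to zero. A set $S$ is a *separator* of $W$ if $x|_S\in W$ for all $x\in W$. It is *proper* if $\emptyset\ne S\subsetneq\operatorname{supp}W$. A nonzero subspace without a proper separator is *connected*.

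Separators are closed under complement and intersection. Hence $W$ is uniquely a direct sum of connected subspaces $W^1,\dots,W^c$ with disjoint supports, its *components*, and

$$W\cap\mathbb Z^n=(W^1\cap\mathbb Z^n)\oplus\dots\oplus(W^c\cap\mathbb Z^n).\tag{1}$$

For $W=\ker A$ we put $d(A)=\max_i\dim W^i$, with $d(A)=0$ if $W=0$.

A nonzero $v\in W$ is *elementary* if every vector of $W$ with support contained in $\operatorname{supp}v$ is a multiple of $v$. Equivalently, $v$ spans a subspace obtained from $W$ by requiring some coordinates to be zero. By Cramer's rule, every elementary vector is a multiple of an integer vector of polynomial size.

A set $J$ of coordinates is *basic* if the projection $W\to\mathbb Q^J$ is bijective. The preimages of the unit vectors are then elementary, and we call them the *fundamental vectors* of $J$. A set is a separator if and only if it contains or avoids the support of each fundamental vector. So the components can be computed in polynomial time.

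For a coordinate $e$, let $W_e=\{x\in W:x_e=0\}$. The next lemma is a linear-algebra form of a known fact about connected matroids; see [12, Section 4.3].

**Lemma 1.** *Let $W$ be connected of dimension at least two, and let $u\in W$ be nonzero. Then $W_e$ is connected for some $e\in\operatorname{supp}u$.*

*Proof.* Suppose not. Choose $e\in\operatorname{supp}u$ and a proper separator $S$ of $W_e$, with $|S|$ minimal over all such pairs. Since $W=W_e+\mathbb Qu$ and $S$ does not separate $W$, there is an $f\in S\cap\operatorname{supp}u$. Since $S\subseteq\operatorname{supp}W_e$ separates $W_e$, there is an $x\in W_e$ with $\operatorname{supp}x\subseteq S$ and $x_f\neq0$. Thus $W=W_f+\mathbb Qx$.

Let $T$ be a proper separator of $W_f$. After complementing it within $\operatorname{supp}W_f$ if necessary, we have $e\notin T$. For $y\in W_f$ we then have $y|_T\in W_e$, and therefore $y|_{T\setminus S}\in W_e$. Also $x|_{T\setminus S}=0$. So $T\setminus S$ separates $W$. It is a subset of $\operatorname{supp}W$ that misses $e$, and hence it is empty. This gives $T\subseteq S\setminus\{f\}$, contradicting the minimality of $S$. □

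## 3. Construction of a frame of elementary vectors

A *frame* of a $d$-dimensional subspace $W$ is a sequence $v_0,\dots,v_d$ of elementary vectors such that $v_1,\dots,v_d$ is a basis and

$$v_0+v_1+\dots+v_d=0.$$

For example, the consistently oriented face boundaries of a 2-connected plane graph form a frame of its cycle space. It is known that the elementary vectors of a connected subspace form a connected matroid [13]. We need the stronger fact that they contain a frame.

**Proposition 2.** *Let $W$ be connected and let $u\in W$ be elementary. Then a frame of $W$ with $v_0=u$ exists and can be computed in polynomial time.*

*Proof.* We use induction on $d=\dim W$. For $d=1$ take $u,-u$.

For $d\ge2$, choose $e$ as in Lemma 1. The projection of $W$ onto the coordinates outside $\operatorname{supp}u$ has kernel $\mathbb Qu$. So there is a set $J$ of $d-1$ coordinates outside $\operatorname{supp}u$ such that $J\cup\{e\}$ is basic. The fundamental vectors $w^j$ with $j\in J$ lie in $W_e$, and together with $u$ they form a basis of $W$.

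If all the $w^j$ vanished on $\operatorname{supp}u$, this set would be a proper separator. Hence there are $j\in J$, $f\in\operatorname{supp}u$, and a multiple $w$ of $w^j$ with $w_f=u_f$. Put $v_1=w-u$. The vectors of $W$ that vanish on $J\setminus\{j\}$ form the plane spanned by $u$ and $w$. Those that also vanish at $f$ form the line spanned by $v_1$. So $v_1$ is elementary.

By induction, $W_e$ has a frame $w,v_2,\dots,v_d$. Its members are also elementary in $W$. Since $u+v_1=w$ and $v_1\notin W_e$, the sequence $u,v_1,v_2,\dots,v_d$ is a frame of $W$.

The recursion has $d$ levels, and at each level $e$ is found by trying all coordinates. Every entry of $w$ is an entry of $u$ times a quotient of two entries of an elementary vector of the original space. So the sizes of the entries grow by a polynomial additive term per level. □

## 4. Approximation of a lattice by a grid

A *grid lattice* in $W$ is a lattice of the form $W\cap D\mathbb Z^n$, where $D$ is diagonal with positive rational diagonal entries. We represent it by $D$. For $W=\ker A$, it is the image under $D$ of the set of integer solutions of $ADx=0$.

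We first show that grid lattices can be stretched, approximately, along any basis of elementary vectors.

**Lemma 3.** *Let $L$ be a grid lattice in $W$, let $v_1,\dots,v_d$ be a basis of elementary vectors, and let $\alpha_1,\dots,\alpha_d,\delta$ be positive rationals. In polynomial time one can compute positive rationals $\alpha_i'\in[(1-\delta)\alpha_i,\alpha_i]$ and a grid lattice $L'$ such that the linear map $v_i\mapsto\alpha_i'v_i$ sends $L$ onto $L'$.*

*Proof.* A diagonal change of coordinates preserves supports, so we may assume $L=W\cap\mathbb Z^n$. We may also assume that the $v_i$ are integer vectors. Let $\Lambda\subseteq L$ be their integer span.

Choose a nonzero $d\times d$ minor of the matrix $(v_1,\dots,v_d)$. Since $v_i$ is elementary, the vectors $v_k$ with $k\ne i$ remain independent on the coordinates outside $\operatorname{supp}v_i$. For each $i$, choose a nonzero $(d-1)\times(d-1)$ minor that witnesses this. Let $Q$ be the absolute value of the product of these $d+1$ minors. For $x=\sum_k\xi_kv_k$, Cramer's rule gives two facts.

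(a) If $x\in\mathbb Z^n$, then $Q\xi_k\in\mathbb Z$ for all $k$.

(b) If $x_j\in\mathbb Z$ for all $j\notin\operatorname{supp}v_i$, then $Q\xi_k\in\mathbb Z$ for all $k\ne i$.

Let $m_1,\dots,m_d$ be pairwise coprime positive integers, all congruent to $1$ modulo $Q$. Let $F$ be the map $v_i\mapsto v_i/m_i$, and let $q_j$ be the product of those $m_i$ for which $j\in\operatorname{supp}v_i$. We claim that

$$FL=L+F\Lambda=\{x\in W: q_jx_j\in\mathbb Z\text{ for all }j\}.\tag{2}$$

For $x=\sum_k\xi_kv_k\in L$, fact (a) gives

$$x-Fx=\sum_k (m_k-1)\xi_k\,\frac{v_k}{m_k}\in F\Lambda.$$

As $F\Lambda\subseteq FL$, the first equality follows.

In the second equality the inclusion from left to right is immediate. Conversely, let $x=\sum_k\xi_kv_k$ belong to the right-hand side, and put $m=m_1\cdots m_d$. Then $mx$ is integral, and $(m/m_i)x$ is integral outside $\operatorname{supp}v_i$. By (a) and (b), the number $Q\xi_k$ becomes an integer when multiplied by $m$ or by any $m/m_i$ with $i\neq k$. The gcd of these multipliers is $m_k$, so $Qm_k\xi_k\in\mathbb Z$. Thus $Qx\in F\Lambda$. We also have $mx\in L$ and $\gcd(Q,m)=1$, so $x\in L+F\Lambda$. This proves (2).

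It remains to choose the $m_i$, for which we use the device from Gödel's $\beta$-function. Take a positive integer $t$ such that every $t/\alpha_i$ is an integer multiple of $d$ and is at least $d/\delta$. The integers $a_i=t/\alpha_i+i-1$ are distinct. Put

$$M=Q\prod_{i<k}|a_i-a_k|,\qquad m_i=1+Ma_i,\qquad \alpha_i'=\frac{Mt}{m_i}.$$

A common prime divisor of $m_i$ and $m_k$ with $i\ne k$ would divide $M(a_i-a_k)$, and hence $M$, which is impossible. Moreover,

$$\frac1{\alpha_i}\le \frac1{\alpha_i'}\le\frac1{\alpha_i}+\frac dt\le\frac{1+\delta}{\alpha_i}.$$

By (2), the lattice $L'=Mt\cdot FL$ is the grid lattice with diagonal entries $Mt/q_j$. All these numbers have polynomial size. □

The next lemma makes two lattices proportional on a hyperplane, at the cost of a small perturbation.

**Lemma 4.** *Let $\Gamma$ be a lattice in a $d$-dimensional space $W$, let $h_1,\dots,h_{d-1}\in W$ be independent, and let $0<\varepsilon\le1$ be rational. In polynomial time one can compute a linear bijection $G_0$ of $W$ with $\|G_0-I\|\le\varepsilon$, a positive integer $\tau$, and a vector $z$ such that $z,\tau h_1,\dots,\tau h_{d-1}$ is a basis of $G_0\Gamma$.*

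*Proof.* Choose a positive integer $s$ with $sh_i\in\Gamma$ for all $i$. By Hermite normal form, $\Gamma$ has a basis $g_1,\dots,g_d$ with $sh_i\in\mathbb Zg_1+\dots+\mathbb Zg_i$. For every positive integer $t$, the vectors

$$g_1,\quad g_2+tsh_1,\quad\dots,\quad g_d+tsh_{d-1}$$

again form a basis, because the change of basis is triangular with ones on the diagonal.

Define a linear map $E$ by $E(sh_i)=g_{i+1}$ and $Eg_d=0$. Then $I+E/t$ maps $tsh_i$ to $g_{i+1}+tsh_i$. Take $t\ge2\|E\|/\varepsilon$, and set $G_0=(I+E/t)^{-1}$, $\tau=ts$, and $z=G_0g_1$. □

With a frame, three stretches now suffice to approximate any lattice.

**Theorem 5.** *There is a polynomial-time algorithm that, given a connected subspace $W\subseteq\mathbb Q^n$, a lattice $\Gamma$ in $W$, and a rational $0<\varepsilon\le1$, computes a linear bijection $G$ of $W$ and a positive diagonal matrix $D$ with*

$$\|G-I\|\le\varepsilon\qquad\text{and}\qquad G\Gamma=W\cap D\mathbb Z^n.$$

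*For fixed $W$, the size of the output is linear in the size of $\Gamma$ and $\varepsilon$.*

*Proof.* Let $L=W\cap\mathbb Z^n$ and $d=\dim W$. If $d=1$, then $\Gamma$ is a multiple of $L$ and we take $G=I$.

Otherwise, compute a frame $v_0,\dots,v_d$ by Proposition 2, and let $H$ be the span of $v_2,\dots,v_d$. Choose a basis $h_0,\dots,h_{d-1}$ of $L$ such that $h_1,\dots,h_{d-1}$ is a basis of $L\cap H$. Apply Lemma 4 with accuracy $\varepsilon/3$ to obtain $G_0$, $\tau$, and $z$.

Let $S$ be the linear map that multiplies $H$ by $\tau$ and sends $h_0$ to $z$. Then $SL=G_0\Gamma$. Write

$$Sv_1=\tau(\beta_1v_1+\beta_2v_2+\dots+\beta_dv_d),$$

where $\beta_1\ne0$ because $S$ is bijective. The lattice $SL$ does not change if we negate $z$ or add a vector of $\tau(L\cap H)$ to it. With the first operation we make $\beta_1$ positive. With the second, using a suitable multiple of $v_2+\dots+v_d$, we make $\beta_2,\dots,\beta_d$ positive.

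Define three linear maps as follows, where $i$ ranges over $2,\dots,d$:

$$\begin{aligned}
P_1&:\quad v_1\mapsto v_1, & v_i&\mapsto v_i/\beta_i,\\
P_2&:\quad v_0\mapsto 2v_0, & v_i&\mapsto v_i,\\
P_3&:\quad v_1\mapsto(\tau\beta_1/2)v_1,\quad & v_i&\mapsto\tau\beta_iv_i.
\end{aligned}$$

The frame equation gives $P_2v_1=2v_1+v_2+\dots+v_d$. Evaluating on $v_1,\dots,v_d$ now shows that $S=P_3P_2P_1$.

Each $P_k$ has positive eigenvalues and a basis of elementary eigenvectors. Starting from $L$, we can therefore apply Lemma 3 three times. We obtain approximations $P_k'$ of the $P_k$ such that $S'L$ is a grid lattice, where $S'=P_3'P_2'P_1'$.

To choose the accuracy $\delta$ for these applications, write $P_k=\sum_i\alpha_{ki}\Pi_{ki}$, where the $\Pi_{ki}$ are the projections onto the members of its eigenbasis. Compute a number $K\ge1$ that bounds $\|S^{-1}\|$ and the three sums $\sum_i\alpha_{ki}\|\Pi_{ki}\|$. Then $\|P_k\|,\|P_k'\|\le K$ and $\|P_k'-P_k\|\le\delta K$. For $\delta=\varepsilon/(9K^4)$ we get

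$$\|S'S^{-1}-I\|\le3\delta K^4=\varepsilon/3.$$

Hence $G=S'S^{-1}G_0$ satisfies $\|G-I\|\le\varepsilon$, and $G\Gamma=S'L$ is a grid lattice.

The construction composes a constant number of polynomial-time steps. For fixed $W$ it consists of a bounded number of arithmetic operations, roundings, and Hermite normal form computations in fixed dimension. Each of these increases sizes by at most a constant factor. □

## 5. Encoding an arbitrary integer program

We now choose the lattice in Theorem 5 so that it represents a given system.

**Theorem 6.** *There is a polynomial-time algorithm with the following specification. Its input is a rational matrix $A$ with $n$ columns and a system*

$$Cy=b,\qquad l\le y\le u,\qquad y\in\mathbb Z^k,\tag{3}$$

*with finite bounds, any number of equations, and $1\le k\le d(A)$. Its output is a rescaling $AD$, finite bounds $l',u'$, and an injective affine map $\mathbb Q^k\to\mathbb Q^n$ that sends the solutions of (3) onto the solutions of*

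$$ADx=0,\qquad l'\le x\le u',\qquad x\in\mathbb Z^n.\tag{4}$$

*Proof.* By adding variables that are fixed to zero, we may assume $k=d(A)$. By clearing denominators and rounding bounds, we may assume that the data in (3) are integers. If $Cy=b$ has no integer solution, we output contradictory bounds. Otherwise let $y_0$ be an integer solution, and put

$$\rho=1+\max(\|l-y_0\|,\|u-y_0\|),\qquad M=1+\rho\|C\|,$$

$$\Gamma_0=\{z\in\mathbb Z^k:Cz\equiv0\pmod M\}.$$

Let $B$ be the box $l-y_0\le z\le u-y_0$. Since $\|Cz\|<M$ on $B$, the solutions of (3) are the points of $y_0+(\Gamma_0\cap B)$.

Let $W$ be a component of $\ker A$ of dimension $k$. Let $\pi:W\to\mathbb Q^k$ be the projection onto a basic set $J$, and compute a bound $\kappa\ge\|\pi^{-1}\|$. The lattice $\Gamma_0$ has full rank because it contains $M\mathbb Z^k$. Apply Theorem 5 to $\pi^{-1}\Gamma_0$ with $\varepsilon=1/(8\rho\kappa)$. The map $F=\pi G\pi^{-1}$ satisfies

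$$\|F-I\|\le\frac1{8\rho}\qquad\text{and}\qquad F\Gamma_0=\pi(W\cap D\mathbb Z^n).$$

Let $B^+$ be obtained from $B$ by relaxing every bound by $1/2$. If $z\in B$ or $Fz\in B^+$, then $\|z\|\le2\rho$, and so $\|Fz-z\|\le1/4$. The bounds of $B$ are integers. Therefore an integer vector $z$ lies in $B$ if and only if $Fz\in B^+$.

It follows that the injective affine map

$$y\mapsto D^{-1}G\pi^{-1}(y-y_0)$$

sends the solutions of (3) onto the integer vectors $x$ with $Dx\in W$ and $\pi(Dx)\in B^+$.

The condition $Dx\in W$ says that $ADx=0$ and that $x_j=0$ outside $\operatorname{supp}W$. The condition $\pi(Dx)\in B^+$ consists of bounds on the variables in $J$. For the remaining variables we add the redundant bounds $|x_j|\le\kappa\rho/D_{jj}$. Finally, in the equation $ADx=0$ we multiply $D$ by a common denominator, which does not change the solutions. □

The affine map has a left inverse that is computable in polynomial time, so linear objective functions can be carried along. As an example, let $A$ be the incidence matrix of an orientation of a 2-connected graph with $p$ vertices and $q$ edges. Then $d(A)=q-p+1$. So on *every* such graph, bounded circulations in which each arc carries a multiple of its own prescribed unit encode all Subset Sum instances with $q-p+1$ items.

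For the classification we use the following non-uniform, almost-everywhere form of the Exponential Time Hypothesis [7].

> **(H)** There is an $\eta>0$ such that, for all sufficiently large $m$, every Boolean circuit that decides the satisfiability of 3-CNF formulas with at most $m$ clauses has at least $2^{\eta m}$ gates.

For the matching upper bound, and only there, we use Theorem 1.1 of the preprint [11]. It states that a linear function can be maximized over the integer solutions of a system of rational inequalities in $k$ variables, or infeasibility or unboundedness reported, in deterministic time $2^{O(k)}N^{O(1)}$.

**Theorem 7.** *Let $\mathcal A$ be a class of rational matrices that is closed under rescaling, and consider integer programs with matrix $A\in\mathcal A$.*

1. *They can be solved in time $2^{O(d(A))}N^{O(1)}$.*
2. *If a matrix $A\in\mathcal A$ with $d(A)\ge k$ can be computed from $k$ in time $k^{O(1)}$, then feasibility is NP-hard.*
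3. *Assume (H). Suppose that feasibility can be decided in time $f(A)N^{O(1)}$, where $f\ge1$ is any function that is invariant under rescaling. Then $f(A)\ge2^{\Omega(d(A))}/\langle A\rangle^{O(1)}$ on $\mathcal A$.*

*In particular, under (H), feasibility and optimization over $\mathcal A$ are each solvable in polynomial time if and only if $d(A)=O(\log\langle A\rangle)$ on $\mathcal A$.*

*Proof.* For the first part, compute an integer solution of $Ax=b$, rejecting if there is none, and a basis of each summand in (1). Variables outside the support of $\ker A$ are constant, and their bounds are checked directly. Every other bound involves only one component. So the program splits into independent programs with at most $d(A)$ variables each, and we apply [11] to them.

For the lower bounds, take a 3-CNF formula with at most $m$ clauses. Use a 0/1 variable for each Boolean variable. For each clause, require that the sum of its literals equals a new variable with bounds $1$ and $3$. This is a system (3) with at most $4m$ variables. Theorem 6 turns it into an equivalent feasibility problem over a rescaling of any $A$ with $d(A)\ge4m$. This proves the second part.

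For the third part, fix $A\in\mathcal A$ and let $m=\lfloor d(A)/4\rfloor$. Since $d(A)\le\langle A\rangle$ and $f(AD)=f(A)$, the reduction followed by the assumed algorithm takes time $T=f(A)\langle A\rangle^{O(1)}$. Hard-wiring $A$ gives a circuit with $T^{O(1)}$ gates for formulas with at most $m$ clauses. By (H), we have $T\ge2^{\Omega(d(A))}$ once $d(A)$ exceeds an absolute constant. For smaller $d(A)$ the claim is trivial.

The final statement follows from the first part and from the third part with $f=1$. □

## 6. Counting the vertices of the integer hull

The *integer hull* of a program is the convex hull of its integer solutions. For bounded systems of 2-variable equations, a nonempty integer hull is a product of segments and points. We show that every larger component contributes as many vertices as its dimension allows.

We use the following bound from [6]. If a polyhedron in $\mathbb R^d$ is defined by $m$ rational inequalities, each of size at most $\varphi$, then its integer hull has at most $2m^d(6d^2\varphi)^{d-1}$ vertices.

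**Theorem 8.** *Fix a rational matrix $A$ whose kernel has dimension $r$ and $c$ components. Among the programs of size at most $N$ that have finite bounds and whose matrix is a rescaling of $A$, the maximum number of vertices of the integer hull is $\Theta(N^{r-c})$ as $N\to\infty$. The implied constants depend on $A$.*

*Proof.* Let $d_1,\dots,d_c$ be the dimensions of the components. Rescaling does not change them. By (1), a nonempty integer hull is affinely isomorphic to a product of $c$ integer hulls. The $i$th factor comes from a polyhedron in dimension $d_i$ with at most $2n$ inequalities of size $O(N)$, so it has $O(N^{d_i-1})$ vertices. This proves the upper bound.

For the lower bound we take right-hand side zero. Scaling factors and bounds can be chosen separately on each component. So it suffices to obtain $\Omega(N^{d-1})$ vertices for a connected space $W$ of dimension $d$. This is trivial for $d=1$, so let $d\ge2$.

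As in [2], fix a totally real number field of degree $d$. Let $\Lambda\subseteq\mathbb R^d$ be the image of its ring of integers under the $d$ real embeddings, which is the integer span of a basis of $\mathbb R^d$. Call a point *positive* if all its coordinates are positive. The product of the coordinates of a positive $x\in\Lambda$ is its field norm. This product is therefore at least $1$, and it equals $1$ for units.

For a positive unit $\theta$ and a positive $x\in\Lambda$, the inequality of arithmetic and geometric means gives

$$\sum_{i=1}^d x_i/\theta_i\ge d,$$

with equality only for $x=\theta$. So $\theta$ is a vertex of the convex hull of every finite set of positive points of $\Lambda$ that contains it. By Dirichlet's unit theorem, the coordinatewise logarithms of the positive units form a lattice of rank $d-1$. Hence, for large integers $R$, the box $[1/R,R]^d$ contains $\Omega((\log R)^{d-1})$ positive units.

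Let $\pi$ be the projection of $W$ onto a basic set. Round a basis of $\Lambda$ to $O(\log R)$ bits, and apply Theorem 5 to the preimage under $\pi$ of the resulting rational lattice. In both steps take the accuracy to be a sufficiently small constant multiple of $R^{-2}$. We obtain a matrix $D$ of size $O(\log R)$ and a real linear bijection $F$ with

$$F\Lambda=\pi(W\cap D\mathbb Z^n)\qquad\text{and}\qquad\|F-I\|\le\frac1{16R^2}.$$

Let $B=[1/(2R),2R]^d$. If $Fx\in B$, then $\|x\|\le4R$ and $\|Fx-x\|\le1/(4R)$, so $x$ is positive. Conversely, $F$ maps $[1/R,R]^d$ into $B$. The finite set $\Lambda\cap F^{-1}B$ therefore consists of positive points and contains all the units counted above. Thus the convex hull of $F\Lambda\cap B$ has $\Omega((\log R)^{d-1})$ vertices.

As in the proof of Theorem 6, the conditions $Dx\in W$ and $\pi(Dx)\in B$ can be written using a rescaling and finite bounds, of total size $O(\log R)$. The integer solutions are linearly isomorphic to $F\Lambda\cap B$. Taking $R=2^{\lfloor\gamma N\rfloor}$ for a sufficiently small constant $\gamma>0$ completes the proof. □

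## References

[1] I. Aliev and P. M. Gruber. An optimal lower bound for the Frobenius problem. *J. Number Theory*, 123(1):71–79, 2007.

[2] I. Bárány, R. Howe, and L. Lovász. On integer points in polyhedra: a lower bound. *Combinatorica*, 12(2):135–142, 1992.

[3] M. Bodirsky, G. Nordh, and T. von Oertzen. Integer programming with 2-variable equations and 1-variable inequalities. *Inf. Process. Lett.*, 109(11):572–575, 2009.

[4] G. H. Bradley. Transformation of integer programs to knapsack problems. *Discrete Math.*, 1(1):29–45, 1971.

[5] T. F. N. Chan, J. W. Cooper, M. Koutecký, D. Král', and K. Pekárková. Matrices of optimal tree-depth and a row-invariant parameterized algorithm for integer programming. arXiv:1907.06688, 2019.

[6] W. Cook, M. Hartmann, R. Kannan, and C. McDiarmid. On integer points in polyhedra. *Combinatorica*, 12(1):27–37, 1992.

[7] R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *J. Comput. Syst. Sci.*, 63(4):512–530, 2001.

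[8] R. Kannan and A. Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. *SIAM J. Comput.*, 8(4):499–507, 1979.

[9] J. C. Lagarias. The computational complexity of simultaneous Diophantine approximation problems. *SIAM J. Comput.*, 14(1):196–209, 1985.

[10] H. W. Lenstra. Integer programming with a fixed number of variables. *Math. Oper. Res.*, 8(4):538–548, 1983.

[11] J. Luo. Integer programming in deterministic singly exponential time. arXiv:2612.22721, 2026.

[12] J. Oxley. *Matroid Theory*. Oxford University Press, second edition, 2011.

[13] J. Oxley and S. Wang. Dependencies among dependencies in matroids. *Electron. J. Combin.*, 26(3), 2019.

[14] A. Paz and C. P. Schnorr. Approximating integer lattices by lattices with cyclic factor groups. In *ICALP*, pages 386–393, 1987.

[15] A. Schinzel. A property of polynomials with an application to Siegel's lemma. *Monatsh. Math.*, 137:239–251, 2002.

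[16] N. J. A. Sloane, V. A. Vaishampayan, and S. I. R. Costa. A note on projecting the cubic lattice. arXiv:1004.3072, 2010.

[17] N. Yu. Zolotykh. On the number of vertices in integer linear programming problems. arXiv preprint, 2006.
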